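# Learning Neural Contextual Bandits with Minimax Regret in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural contextual bandit algorithms pay heavily for their regret guarantees, typically by maintaining a covariance matrix over all network parameters or by retraining on the whole history in every round. We show that this cost is avoidable. For networks in the tangent kernel regime, and for linear contextual bandits of any dimension, we give algorithms whose total running time is, up to logarithmic factors, that of evaluating the model once on each arm. With $K$ arms, $T$ rounds and effective dimension $\tilde d$, the regret is $\tilde O(\sqrt{\tilde dT})$ for arbitrary contexts fixed in advance, and $\tilde O(K^{1/4}\sqrt{\tilde dT})$ for contexts chosen by an adaptive adversary. Both rates match known minimax lower bounds, the second when $K$ is at most the dimension. In dimension $d\le K$ we obtain $\tilde O(d^{3/4}\sqrt T+d^{5/2})$, whose leading term is again minimax optimal. No assumption is made on the distribution or the spectrum of the contexts.

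## 1 Introduction

In a contextual bandit problem, an agent repeatedly sees $K$ arms, pulls one, and observes a noisy reward. Even an agent that knew the reward model would ordinarily evaluate it once on each arm. It is natural to ask how much more computation is needed to learn the model and explore optimally.

Existing algorithms need far more. With a linear model in dimension $d$, scoring an arm takes $d$ operations, whereas its confidence width takes $d^2$ (Abbasi-Yadkori et al., 2011; Chu et al., 2011). NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021) inherit this cost, with $d$ replaced by the number $p$ of network parameters. Jia et al. (2022) removed the covariance matrix by training on perturbed rewards, and obtained regret $\tilde O(\tilde d\sqrt T)$ for a fixed set of arms. However, their algorithm retrains on the entire history in every round. They identified this step as the remaining bottleneck and asked for a cheaper update.

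The difficulty grows when the contexts react to past outcomes. Jin (2026) showed that the minimax regret is then $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithmic factors, using algorithms that enumerate exponentially many experts. Speeding up least squares does not by itself reach this rate. Even with exact regression available for free, the standard arm selection rules guarantee only $\min\{\sqrt{KdT},d\sqrt T\}$.

In this work we show that minimax regret costs only a polylogarithmic factor more computation than scoring the arms. The table compares the results for linear models, omitting logarithmic factors.

| Algorithm | Contexts | Regret | Time per round |
|---|---|---|---|
| SupLinUCB (Chu et al., 2011) | oblivious | $\sqrt{dT}$ | $Kd^2$ |
| **Theorem 4.9** | oblivious | $\sqrt{dT}$ | $Kd$, amortized |
| OFUL (Abbasi-Yadkori et al., 2011) | adaptive | $d\sqrt T$ | $Kd^2$ |
| SquareCB (Foster & Rakhlin, 2020) | adaptive | $\sqrt{KdT}$ | $Kd+d^2$ |
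| SquareCB with gradient descent | adaptive | $K^{1/2}T^{3/4}$ | $Kd$ |
| Jin (2026) | adaptive | $\min\{K,d\}^{1/4}\sqrt{dT}$ | exponential |
| **Theorem 4.7**, $K\le d$ | adaptive | $K^{1/4}\sqrt{dT}$ | $Kd$, amortized |
| **Theorem 4.7**, $K\ge d$ | adaptive | $d^{3/4}\sqrt T+d^{5/2}$ | $Kd$, amortized |

Except in the last row, our regret bounds hold with the effective dimension in place of $d$, and the running time has no additive term in $d^2$ or $d^3$. They therefore apply to networks with $p\gg T$.

Three ideas are involved. First, under suitable regularization the effective dimension $D$ is at most $\sqrt{KT}$, so $\tilde O(D)$ Newton steps with a preconditioner of rank $\tilde O(D)$ fit in the budget. Second, a few random members of an ensemble fitted to reward perturbations estimate the confidence width of any arm, even an adaptively chosen one. Third, an adversary can correlate an arm with past noise but not with future noise. Replaying the data backwards in time therefore gives accurate labels for past arms, which we use to correct the model.

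## 2 Related Work

Analyses of neural bandits mostly rest on the neural tangent kernel (NTK) of Jacot et al. (2018). For oblivious contexts, Kassraie & Krause (2022) obtained square-root dependence on the effective dimension through the layering technique of Auer (2002) and Valko et al. (2013), with exact confidence widths. We use the same layering. For $T\ge d^2$, the lower bounds we match are $\Omega(\sqrt{dT})$ for oblivious contexts (Chu et al., 2011) and $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$ for adaptive contexts (Jin, 2026). We also take from Jin the goal of repairing a ridge estimate until its errors are about $K^{1/4}$ confidence widths. His algorithms enumerate all sequences of repairs, whereas ours computes repairs from the data.

Earlier fast algorithms need additional conditions or more time. Stochastic gradient methods (Korda et al., 2015; Ding et al., 2021) need well-conditioned or stochastic contexts for their guarantees. Matrix sketching (Kuzborskij et al., 2019) has regret that grows with the discarded spectrum. Adaptive batching (Calandriello et al., 2020) has a cost per round that is quadratic in the effective dimension. Jiang et al. (2023) maintain a constant-factor least squares solution in input-sparsity time plus $\tilde O(d^5)$.

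Several of our tools are borrowed. The preconditioner uses online row sampling (Cohen et al., 2016; Calandriello et al., 2017), with a large regularizer as in Whitehouse et al. (2023). Perturbed ensembles go back to Lu & Van Roy (2017), and Ash et al. (2022) used them to approximate confidence widths. We protect the ensemble by differential privacy, following Hassidim et al. (2020) and Beimel et al. (2022). The replay weights are a form of the decorrelating weights of Deshpande et al. (2018), and Kowshik et al. (2021) used reverse replay to remove bias in system identification. Our averaging step resembles Lookahead (Zhang et al., 2019). Inverse gap weighting is from Abe et al. (2003) and Foster & Rakhlin (2020).

## 3 Neural Bandit Learning in Nearly Linear Time

### 3.1 Problem setting

Let $K,T\ge2$, and let $\mathcal X$ be a subset of the unit ball of $\mathbb R^p$. In round $t$ the agent sees features $x_{t,1},\dots,x_{t,K}\in\mathcal X$, pulls arm $a_t$, and receives
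$$r_t=\langle\theta^*,x_t\rangle+\xi_t,\qquad x_t=x_{t,a_t},\qquad\|\theta^*\|\le1 .$$
The regret is $R_T=\mathbb E\sum_t\max_a\langle\theta^*,x_{t,a}-x_t\rangle$. We consider two environments.

* **Adaptive.** The features may depend arbitrarily on $\theta^*$ and on past features, arms and rewards. Given everything that precedes $r_t$, the noise is 1-sub-Gaussian: $\mathbb Ee^{s\xi_t}\le e^{s^2/2}$ for all real $s$.
* **Oblivious.** The features are arbitrary but fixed in advance, and $\xi_t=\xi_{t,a_t}$ for an array $(\xi_{t,a})$ of independent 1-sub-Gaussian variables.

For a neural network, $x_{t,a}$ is the rescaled gradient of the network at initialization, so the model we train is the network's first-order expansion. Corollary 4.10 makes this reduction precise.

A *pass* means $O(p)$ arithmetic operations, the cost of one inner product or one backpropagation. Drawing a uniform or Gaussian variable counts as one operation. Reading all the features takes $KT$ passes. We measure the size of $\mathcal X$ by the information gain
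$$\gamma(\lambda)=\sup_\nu\ \log\det\Big(I+\frac T\lambda\,\mathbb E_{x\sim\nu}\,xx^\top\Big)\le\min\Big\{\frac T\lambda,\ p\log\Big(1+\frac T\lambda\Big)\Big\},\tag{1}$$
where $\nu$ ranges over finitely supported distributions on $\mathcal X$. This function is non-increasing. Throughout, $\ell=\lceil C\log(KT)\rceil$ for a sufficiently large absolute constant $C$, and $\tilde O$ hides powers of $\ell$. We write $\|u\|_A^2=u^\top Au$.

### 3.2 Confidence widths from perturbed rewards

Both algorithms use a data structure that we call a *sketch*. Its parameters satisfy $\eta\ge1$, $\ell\eta\le\lambda\le T$ and $D\ge\max\{1,\gamma(\lambda)\}$. It stores rows $z_1,\dots,z_N$, initially none, which define
$$B=\lambda I+\sum\nolimits_i z_iz_i^\top .$$
It also stores $M=\ell^2\lceil\sqrt{KT}\rceil$ models
$$\varphi_j=B^{-1}\Big(\sqrt\lambda\,\zeta_{j,0}+\sum\nolimits_i\zeta_{j,i}z_i\Big),$$
where the $\zeta_{j,0}\sim\mathcal N(0,I_p)$ and $\zeta_{j,i}\sim\mathcal N(0,1)$ are independent. Thus $\varphi_j$ is the displacement of a ridge fit when its initialization and rewards are perturbed.

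**Widths.** The *levels* are the numbers $2^{-i}\lambda^{-1/2}$, $i\ge0$, that are at least $T^{-1/2}$. To compute the width $w(x)$, repeat the following $\ell$ times for each level $u$: draw $j\in[M]$ uniformly, compute the bit $\mathbf 1\{|\langle x,\varphi_j\rangle|>u/4\}$, and flip it with probability $1/4$. Reject the level if most of its bits are 1. Return the smallest level that is not rejected, or $\lambda^{-1/2}$ if there is none. We call the width *accurate* if
$$\|x\|_{B^{-1}}\le w(x)\le\max\{12\|x\|_{B^{-1}},\,2T^{-1/2}\}.$$
Write $w_{t,a}$ for the width of $x_{t,a}$ in round $t$, and $w_t=w_{t,a_t}$.

**Insertions.** When round $t$ is given to the sketch, draw $\chi_t\sim\mathrm{Bernoulli}(\pi_t)$ with $\pi_t=\ell w_t^2\in[\ell/T,1]$. If $\chi_t=1$, insert the row $x_t/\sqrt{\pi_t}$.

**Batches.** The rounds given to the sketch are grouped into consecutive batches $\mathcal T_1,\mathcal T_2,\dots$. A batch closes as soon as one of the following occurs:

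* a row is inserted;
* its sum of $w_t^2$ reaches $1/(\ell\eta)$;
* its length reaches $n=\lceil T/(\eta D)\rceil$, or the horizon ends.

During batch $k$ the matrix $B$ has a constant value $B_k$. Let $H_k=\sum_{t\in\mathcal T_k}x_tx_t^\top$, and let $z^{(k)}$ be the row inserted at the end of the batch, or zero. With accurate widths,
$$\eta\operatorname{tr}(B_k^{-1}H_k)\le2/\ell,\qquad\|z^{(k)}\|^2_{B_k^{-1}}\le1/\ell .\tag{2}$$

### 3.3 Adaptive contexts: reverse replay

We use one sketch, with $\lambda=\ell D$. Let $J=\lceil\log_2T\rceil$, and place the batch indices $1,\dots,2^J$ at the leaves of a complete binary tree. A node $I$ is an interval of batches, with left child $I_0$ and right child $I_1$. We write $t\in I$ if round $t$ belongs to a batch of $I$.

**Arm selection.** Let $\theta_t$ be the current model, and let $k$ be the current batch. Define
$$\tau_{t,a}=\sqrt{2\ell\eta}\,w_{t,a},\qquad U_{t,a}=\langle\theta_t,x_{t,a}\rangle+\ell\tau_{t,a},\qquad\mu_k=\frac1{\ell\eta k}.$$
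We use one of two rules, with a parameter $\beta>0$. Each rule also defines weights $\kappa_{t,a}\ge0$.

* **Rule 1.** Let $\hat a$ maximize $U_{t,a}$. Pull each $a\ne\hat a$ with probability $1/(K+\beta(U_{t,\hat a}-U_{t,a}))$, and pull $\hat a$ otherwise. Set $\kappa_{t,a}=\mathbf 1\{a=a_t\}$.
* **Rule 2.** Let $C_t=\mu_kB_k+\sum_{s\in\mathcal T_k,\,s<t}x_sx_s^\top$. Given positive upper estimates $q_{t,a}$ of $\|x_{t,a}\|^2_{C_t^{-1}}$, pull an arm maximizing $U_{t,a}+\beta q_{t,a}$. Set $\kappa_{t,a}=(nq_{t,a})^{-1/2}$.

The parameters are chosen as follows. In cases A and B, $D$ is an input. In case C, $D=\ell d$ and the vectors $\psi_{t,i}\sim\mathcal N(0,C_t^{-1})$ are drawn afresh in each round.

| Case | Rule | $\eta$ | $\beta$ | $q_{t,a}$ |
|---|---|---|---|---|
| A: $K\le D^2$ | 1 | $\sqrt K$ | $\sqrt{KT\eta/D}$ | not used |
| B: $K>D^2$ | 2 | $1$ | $\sqrt T/D$ | $w_{t,a}^2/\mu_k$ |
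| C: $p=d\le K$ | 2 | $\sqrt d$ | $\sqrt T/d^{7/4}$ | $\frac1T+\frac2\ell\sum_{i=1}^\ell\langle x_{t,a},\psi_{t,i}\rangle^2$ |

For an array $b=(b_{t,a})$, define the seminorm
$$[\![b]\!]_I=\Big(\eta\sum\nolimits_{t\in I}\max_a\kappa_{t,a}^2b_{t,a}^2\Big)^{1/2}.$$

**Replay labels.** Fix a round $t\in\mathcal T_k$ and an arm $a$. We gradually express $x_{t,a}$ through features that are played later. Set $v_k=x_{t,a}$, and for $j>k$ set
$$\omega_s=\eta\langle x_s,B_j^{-1}v_{j-1}\rangle\quad(s\in\mathcal T_j),\qquad v_j=v_{j-1}-\sum_{s\in\mathcal T_j}\omega_sx_s=(I-\eta H_jB_j^{-1})v_{j-1}.\tag{3}$$
For a node $I$ containing $t$, let $v^I_{t,a}$ be the vector $v_j$ at the last batch $j$ of $I$. If $t\in I_0$, define a feature and a label by
$$c^I_{t,a}=v^{I_0}_{t,a}-v^I_{t,a}=\sum_{s\in I_1}\omega_sx_s,\qquad y^I_{t,a}=\sum_{s\in I_1}\omega_sr_s .$$

The *violation* of this label by a model $\theta$ is
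$$o_{t,a}=\big(|\langle\theta,c^I_{t,a}\rangle-y^I_{t,a}|-\tau_{t,a}\big)_+ .$$
Let $a(t)$ maximize $\kappa_{t,a}o_{t,a}$, and let $\sigma_t$ be the sign of $\langle\theta,c^I_{t,a(t)}\rangle-y^I_{t,a(t)}$. Define
$$\Delta_I(\theta)=[\![o]\!]_{I_0},\qquad g_I(\theta)=\eta\sum_{t\in I_0}\kappa_{t,a(t)}^2\,o_{t,a(t)}\,\sigma_t\,c^I_{t,a(t)} .$$
The vectors $c^I_{t,a}$ are never formed. One backward and one forward sweep over $I$ compute $g_I(\theta)$, as shown in Appendix B.6.

> **Algorithm 1 (Reverse replay).** Let $\alpha=1/\ell$. Run $\mathrm{Learn}(\text{root},0,\lambda I)$ until round $T$.
>
> $\mathrm{Learn}(I,\theta^{\rm in},P^{\rm in})$:
> 1. If $I$ is a leaf $k$, play batch $k$ with $\theta_t=\theta^{\rm in}$. Then set
> $$P'=P^{\rm in}+z^{(k)}z^{(k)\top},\qquad\theta''=\theta^{\rm in}+P'^{-1}\sum_{t\in\mathcal T_k}(r_t-\langle\theta^{\rm in},x_t\rangle)x_t .$$
> 2. Otherwise set
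> $$(\theta',P')=\mathrm{Learn}\big(I_1,\mathrm{Learn}(I_0,\theta^{\rm in},P^{\rm in})\big),\qquad\theta''=\theta'-\tfrac1{16}P'^{-1}g_I(\theta').$$
> 3. Return $(\theta^{\rm out},P^{\rm out})$, where $P^{\rm out}=(1-\alpha)P'+\alpha P^{\rm in}$ and $\theta^{\rm out}$ minimizes
> $$Q_I(\theta)=(1-\alpha)\|\theta-\theta''\|_{P'}^2+\alpha\|\theta-\theta^{\rm in}\|^2_{P^{\rm in}} .$$

Step 1 is a Newton step, step 2 corrects the model with the replay labels, and step 3 limits its movement at every time scale. Step 3 multiplies the weight of each row inserted during $I$ by $1-\alpha$. This happens at most $J+1$ times to any row, and $(1-\alpha)^{J+1}\ge1/2$. Hence the current matrices satisfy
$$B/2\preceq P\preceq B.\tag{4}$$

### 3.4 Oblivious contexts: layers

Here we use layers $h=1,\dots,\bar h$, where $\bar h=\lceil\log_2\sqrt{T/D}\rceil$. Let $\varepsilon_h=2^{-h}$ and $\varepsilon=\varepsilon_{\bar h}$. Each layer has its own random numbers, a model $\theta^h$ initialized at zero, and a sketch with $\eta=1$ and $\lambda=\ell\max\{1,D/K\}$. When its batch $k$ closes, the layer updates
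$$\theta^h\leftarrow\theta^h+B_k^{-1}\sum_{t\in\mathcal T_k}(r_t-\langle\theta^h,x_t\rangle)x_t.\tag{5}$$

> **Algorithm 2 (Layered), round $t$.** Set $A_1=[K]$. For $h=1,2,\dots$, compute the widths of the arms in $A_h$ with the sketch of layer $h$, and proceed as follows.
> 1. If some $a\in A_h$ has $\ell w_{t,a}>\varepsilon_h$, pull it, give the round to layer $h$, and stop.
> 2. Otherwise, with probability $\varepsilon/\varepsilon_h$, pull a uniform arm of $A_h$, give the round to layer $h$, and stop.
> 3. Otherwise let $A_{h+1}$ contain the arms of $A_h$ whose score $\langle\theta^h,x_{t,a}\rangle$ is within $2\varepsilon_h$ of the best score in $A_h$.

The loop stops by layer $\bar h$. Step 2 controls the bias caused by a large $\lambda$.

To make the running times deterministic, each algorithm pulls arm 1 in all remaining rounds if it exceeds its budget of $\tilde O(KT)$ passes. We show that this has probability $O(1/T)$.

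## 4 Regret Analysis

We may assume $\ell\eta D\le T$, since otherwise the claimed regret bounds follow from $R_T\le2T$. The conditions on the sketch parameters then hold in every case. The lemmas are proved in Appendix B.

The first lemma shows that reusing the perturbed models does not spoil them.

**Lemma 4.1.** *With probability at least $1-T^{-3}$, all of the at most $KT$ widths returned by a sketch are accurate.*

In case C, the chi-squared tail bound similarly shows that, with probability at least $1-T^{-3}$, for all $t$ and $a$,
$$\|x_{t,a}\|^2_{C_t^{-1}}\le q_{t,a}\le4\|x_{t,a}\|^2_{C_t^{-1}}+1/T.\tag{6}$$

It is convenient to analyze an *ideal agent*, which has no budget and makes three changes:

* it replaces an inaccurate width by an accurate level;
* in case C, it replaces a value $q_{t,a}$ that violates (6) by a positive value that satisfies it;
* it clips each label $y^I_{t,a}$ to the interval $\langle\theta^*,c^I_{t,a}\rangle\pm\tau_{t,a}$.

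The two agents coincide until one of these changes is needed or the budget is exceeded. **The remaining lemmas concern the ideal agent.** In the analysis, we continue each run with empty batches after round $T$, so that the recursion of Algorithm 1 is completed.

**Lemma 4.2.** *With probability at least $1-T^{-3}$, a sketch has $O(\ell D)$ rows and $O(\ell\eta D)$ nonempty batches, and $\sum_tw_t^2=O(D)$. On this event it costs $\tilde O(KT+D^2)$ passes in total, and any $B_k^{-1}$ can be applied in $\tilde O(D)$ passes. Moreover, $\mathbb E\sum_tw_t^2=O(D)$.*

Next we turn to Algorithm 1. The replay map is bounded, and the noise in its labels has no dimension factor.

**Lemma 4.3.** *(a) If $j$ is the last batch of a node $I$, then $[\![\langle u,v^I\rangle]\!]_I\le\sqrt2\,\|u\|_{B_j}$ for every $u\in\mathbb R^p$.*

*(b) With probability at least $1-T^{-3}$, no label is changed by clipping.*

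For a node $I$, let $\Gamma_I=Q_I(\theta_I^{\rm out})$ and $\Delta_I=\Delta_I(\theta'_I)$, with $\Delta_I=0$ at leaves. Let $\Phi_I^{\rm out}=\|\theta^{\rm out}_I-\theta^*\|^2_{P_I^{\rm out}}$, and define $\Phi^{\rm in}_I$ in the same way. This potential pays for all violations and all movement of the model.

**Lemma 4.4.** *The quantity $\Lambda=\Phi^{\rm out}_{\rm root}+\sum_I(\Gamma_I+\Delta_I^2)$ satisfies $\mathbb E\Lambda=O(\ell D)$.*

The central estimate follows. It says that prediction errors beyond $\tilde O(\sqrt\eta)$ confidence widths have total squared size $\tilde O(D/\eta)$.

**Lemma 4.5.** *Let $b_{t,a}=(|\langle\theta_t-\theta^*,x_{t,a}\rangle|-\ell\tau_{t,a})_+$. Then*
$$\mathbb E\sum_{t=1}^T\max_a\kappa_{t,a}^2b_{t,a}^2=O(\ell^3D/\eta).$$

**Lemma 4.6.** *On the event of Lemma 4.2, if none of the ideal agent's changes is needed, Algorithm 1 takes $\tilde O(KT+\eta D^2)$ passes.*

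**Theorem 4.7 (adaptive contexts).** *Let $D\in[1,\sqrt T]$ satisfy $\gamma(D)\le D$. Algorithm 1, in case A or B, uses $\tilde O(KT)$ passes and has regret*
$$R_T=\tilde O\Big(\min\{K^{1/4},\sqrt D\}\sqrt{DT}\Big).$$
*If $p=d\le K$, then in case C it uses $\tilde O(KT)$ passes and has regret $\tilde O(d^{3/4}\sqrt T+d^{5/2})$.*

By (1), the choice $D=\min\{\sqrt T,\bar\gamma\}$ is admissible for any upper bound $\bar\gamma\ge\max\{1,\gamma(1)\}$. The theorem therefore places no restriction on $\mathcal X$.

*Proof.* In cases A and B, $\eta D^2\le KT$ because $D^2\le T$. In case C, $\eta D^2\le TD/\ell=Td\le KT$. By Lemmas 4.1–4.3 and 4.6 and by (6), the real and ideal agents differ with probability $O(1/T)$. This changes the regret by $O(1)$, so we analyze the ideal agent.

Fix a round, drop its index, and let $a^*$ be an optimal arm. By the definitions of $U$ and $b$,
$$\langle\theta^*,x_{a^*}-x_a\rangle\le U_{a^*}-U_a+b_{a^*}+b_a+2\ell\tau_a.\tag{7}$$
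By Cauchy–Schwarz and Lemma 4.2, the last term contributes $\tilde O(\sqrt{\eta DT})$ to $R_T$.

*Rule 1.* Let $p_a$ be the probability of arm $a$, and let $G_a=U_{\hat a}-U_a$. Then $\sum_ap_aG_a\le K/\beta$, and $1/p_a\le K+\beta G_a$ for every $a$. The AM–GM inequality gives
$$b_{a^*}\le\frac K\beta+G_{a^*}+\frac\beta4p_{a^*}b_{a^*}^2,\qquad b_a\le\frac1\beta+\frac\beta4b_a^2 .$$
Since $U_{a^*}-U_a=G_a-G_{a^*}$, the terms of (7) other than the last have conditional mean at most $3K/\beta+\frac\beta2\sum_ap_ab_a^2$. Lemma 4.5 now yields
$$R_T=\tilde O\big(\sqrt{\eta DT}+KT/\beta+\beta D/\eta\big)=\tilde O\big(K^{1/4}\sqrt{DT}\big).$$

*Rule 2.* The pulled arm $a$ satisfies $U_{a^*}-U_a\le\beta q_a-\beta q_{a^*}$. Every arm $i$ satisfies $b_i\le\beta q_i+n\kappa_i^2b_i^2/(4\beta)$. The regret of a round is also at most 2, so (7) bounds it by
$$2\ell\tau_a+2\min\{1,\beta q_a\}+\frac n{2\beta}\max_i\kappa_i^2b_i^2 .$$
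Using $n\le2T/(\eta D)$ and Lemma 4.5,
$$R_T=\tilde O\Big(\sqrt{\eta DT}+\frac T{\beta\eta^2}+\mathbb E\sum_t\min\{1,\beta q_{t,a_t}\}\Big).$$

In case B, Lemma 4.2 gives $\sum_tq_{t,a_t}=\tilde O(D^2)$ with probability at least $1-T^{-3}$. Thus $R_T=\tilde O(D\sqrt T)$.

In case C, $\mu_kB_k\succeq I/T$. By (6) and Lemma A.3, each batch contributes $\tilde O(d)$ to $\sum_t\min\{1,q_{t,a_t}\}$. With probability at least $1-T^{-3}$ there are $\tilde O(d^{3/2})$ batches. The last term is therefore $\tilde O((1+\beta)d^{5/2})$, and substituting $\beta$ and $\eta$ completes the proof. ∎

For Algorithm 2, we split the error of a layer as $\theta^h-\theta^*=\bar e+\tilde e$. The bias $\bar e$ is the error that (5) would produce on the same batches with noiseless rewards.

**Lemma 4.8.** *Fix a layer in an oblivious environment. With probability at least $1-T^{-3}$, in every round $t$ and for every arm $a$,*
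$$|\langle\tilde e,x_{t,a}\rangle|\le\sqrt{60\ell}\,\|x_{t,a}\|_{B^{-1}},\qquad|\langle\bar e,x_{t,a}\rangle|\le\sqrt{30\lambda}\,\|x_{t,a}\|_{B^{-1}}.$$
*Moreover, $\mathbb E\sum_t\langle\bar e,x_t\rangle^2\le2\lambda$, where the sum is over the rounds given to the layer. Here $\bar e$, $\tilde e$ and $B$ take their values in round $t$.*

**Theorem 4.9 (oblivious contexts).** *Let $D\in[1,\sqrt{KT}]$ satisfy $\gamma(\max\{1,D/K\})\le D$. Algorithm 2 uses $\tilde O(KT)$ passes and has regret $R_T=\tilde O(\sqrt{DT})$.*

By (1), $D=\min\{\sqrt{KT},\bar\gamma\}$ is always admissible.

*Proof.* By Lemma 4.2, each layer costs $\tilde O(KT+D^2)=\tilde O(KT)$ passes, including the updates (5). As before, it suffices to analyze the ideal agent, and the failure of the events in Lemma 4.8 contributes $O(1)$ to the regret.

If round $t$ reaches step 2 at layer $h$, put
$$\bar b_{t,h}=\max_{a\in A_h}|\langle\bar e,x_{t,a}\rangle|,\qquad b_{t,h}=\bar b_{t,h}\mathbf 1\{\bar b_{t,h}>\varepsilon_h/2\}.$$
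Otherwise set both to zero. At step 2, all widths in $A_h$ are at most $\varepsilon_h/\ell$. On the event of Lemma 4.8, every score in $A_h$ therefore has error at most $\varepsilon_h+b_{t,h}$.

It follows that every arm of $A_{h+1}$ has mean within $4\varepsilon_h+2b_{t,h}$ of the best mean in $A_h$. If $b_{t,h}=0$, the best arm of $A_h$ survives. If $b_{t,h}>0$, then $\varepsilon_h<2b_{t,h}$, so the best mean falls by at most $10b_{t,h}$. Hence a round given to layer $h$ has regret at most
$$8\varepsilon_h+10\sum\nolimits_{i<h}b_{t,i}.$$

Fix $h$. Over the rounds played in step 1 of this layer, $\sum\varepsilon_h\le\ell\sum w_t$, which has mean $\tilde O(\sqrt{DT})$. Over those played in step 2, $\sum\varepsilon_h$ has mean at most $\varepsilon T\le\sqrt{DT}$.

It remains to bound $\sum_tb_{t,h}$. If $D\le K$, then $\lambda=\ell$, and $b_{t,h}=0$ on the event of Lemma 4.8. Otherwise $K\lambda=\ell D$. We have $b_{t,h}\le2\bar b_{t,h}^2/\varepsilon_h$, and step 2 pulls an arm attaining $\bar b_{t,h}$ with probability at least $\varepsilon/(K\varepsilon_h)$. Therefore
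$$\mathbb E\sum_tb_{t,h}\le\frac{2K}\varepsilon\,\mathbb E\sum_{t\text{ given to }h}\langle\bar e,x_t\rangle^2\le\frac{4K\lambda}\varepsilon=\tilde O(\sqrt{DT}).$$
Summing over the layers completes the proof. ∎

Finally, we return to neural networks, under the assumptions of Jia et al. (2022), which are recalled in Appendix A. In each round, the $K$ arms are taken from a finite pool $\mathcal C$ of contexts with NTK matrix $\mathbf H\succeq\lambda_0I$, $\lambda_0>0$. The vector $\mathbf f$ of mean rewards satisfies $2\mathbf f^\top\mathbf H^{-1}\mathbf f\le S^2$, and the noise is $R$-sub-Gaussian. The effective dimension is $\tilde d=\log\det(I+T\mathbf H)/\log(1+T|\mathcal C|)$. We treat $S$, $R$ and the depth $L$ as known constants, take $\tilde d$ as an input, and let $\tilde O$ also hide $\log|\mathcal C|$.

**Corollary 4.10.** *Suppose the width satisfies $m\ge\mathrm{poly}(T,|\mathcal C|,L,1/\lambda_0,\log(1/\delta))$. With probability at least $1-\delta$ over the initialization, $\tilde O(KT)$ passes suffice for regret*
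$$\tilde O\big(\sqrt{\tilde dT}\big)\ \text{ with oblivious contexts},\qquad\tilde O\big(\min\{K^{1/4},\tilde d^{1/2}\}\sqrt{\tilde dT}\big)\ \text{ with adaptive contexts}.$$
*In both settings the regret is also $\tilde O(K^{1/4}T^{3/4})$, whatever the value of $\tilde d$.*

*Proof.* Let $\mathbf G$ be the matrix of gradient features in Lemma A.5, and apply that lemma with accuracy $\min\{\lambda_0/2,1/T\}$. Then $\mathbf G^\top\mathbf G\succeq\mathbf H/2$, so $\mathbf f=\mathbf G^\top\vartheta$ for some $\vartheta$ with $\|\vartheta\|\le S$. The columns of $\mathbf G$ have squared norm at most $L+1$. Dividing them by $\sqrt{L+1}$, and the rewards by $\max\{R,S\sqrt{L+1}\}$, gives the setting of Section 3.1.

We also have $\mathbf G^\top\mathbf G\preceq\mathbf H+I/T$. For a distribution $\nu$ on $\mathcal C$ and $W=\operatorname{diag}(\nu)^{1/2}$,
$$\log\det(I+TW\mathbf G^\top\mathbf GW)\le\log\det(I+TW\mathbf HW)+\operatorname{tr}W^2\le\log\det(I+T\mathbf H)+1 .$$
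Hence $\gamma(1)\le\bar\gamma:=\tilde d\log(1+T|\mathcal C|)+1$. Now apply Theorems 4.7 and 4.9. ∎

## 5 Conclusion

For linear and tangent kernel models, minimax regret is attainable within a polylogarithmic factor of the time needed to score the arms. This holds for arbitrary oblivious contexts and for adaptive contexts, and it accounts for both exploration and model updates.

The result has several limits. The time bounds are amortized, the logarithmic factors are large, and we report no experiments. The algorithms store $\tilde O(\sqrt{KT})$ parameter vectors as well as past contexts. They train the linearized network, so they do not learn features. For adaptive contexts with $K\gg d$, our bound matches the lower bound only once $T\ge d^{7/2}$, and we do not know whether the term $d^{5/2}$ can be removed in nearly linear time.

## Appendix A. Background for Theoretical Analysis

A randomized map $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr(\mathcal A(\mathcal S)\in E)\le e^\epsilon\Pr(\mathcal A(\mathcal S')\in E)+\delta$ for all events $E$ and all databases $\mathcal S,\mathcal S'$ that differ in one entry. The next two results are stated as in Theorems 2.6 and 2.7 of Hassidim et al. (2020).

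**Lemma A.1** (Dwork et al., 2010). *For $\epsilon,\delta\in(0,1]$, an adaptive composition of $k$ maps that are each $(\epsilon,0)$-differentially private is $(\sqrt{2k\log(1/\delta)}\,\epsilon+2k\epsilon^2,\ \delta)$-differentially private.*

**Lemma A.2** (Dwork et al., 2015; Bassily et al., 2016). *Let $\epsilon\in(0,1/3)$, $\delta\in(0,\epsilon/4)$ and $M\ge\epsilon^{-2}\log(2\epsilon/\delta)$. Suppose an $(\epsilon,\delta)$-differentially private map receives $M$ i.i.d. entries and outputs a $\{0,1\}$-valued predicate. With probability at least $1-\delta/\epsilon$, the empirical and population means of the predicate differ by less than $10\epsilon$.*

**Lemma A.3** (Abbasi-Yadkori et al., 2011, Lemma 11). *Let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$, let $C_1\succeq cI$ with $c>0$, and let $C_{t+1}=C_t+x_tx_t^\top$. Then $\sum_t\min\{1,\|x_t\|^2_{C_t^{-1}}\}\le2d\log(1+n/c)$.*

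**Lemma A.4** (Lieb & Thirring, 1976). *For positive semidefinite $X,Y$ and an integer $q\ge1$, $\operatorname{tr}\big((X^{1/2}YX^{1/2})^q\big)\le\operatorname{tr}(X^qY^q)$.*

The network of Jia et al. (2022) is $f(c;\theta)=\sqrt m\,W_L\phi(W_{L-1}\phi(\cdots\phi(W_1c)))$, with ReLU activation $\phi$, depth $L\ge2$ and width $m$. At the initialization $\theta_0$, each hidden weight matrix is block diagonal with two equal blocks of independent $\mathcal N(0,4/m)$ entries. The output layer is $(w^\top,-w^\top)$, where $w$ has independent $\mathcal N(0,2/m)$ entries. Contexts have unit norm and two equal halves. The NTK matrix $\mathbf H$ is the infinite-width limit of the Gram matrix below, and its diagonal entries equal $(L+1)/2$.

**Lemma A.5** (Zhou et al., 2020, Lemma B.1). *Let $\mathbf G$ have columns $\nabla_\theta f(c;\theta_0)/\sqrt m$ for $c\in\mathcal C$. If $m\ge\mathrm{poly}(|\mathcal C|,L,1/\epsilon,\log(1/\delta))$, then $\|\mathbf G^\top\mathbf G-\mathbf H\|_F\le\epsilon$ with probability at least $1-\delta$.*

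## Appendix B. Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Regard the seeds $\zeta_j=(\zeta_{j,0},\dots,\zeta_{j,T})$, $j\in[M]$, as a database of i.i.d. entries. A query $x$, a level $u$ and the current rows define the predicate
$$\zeta\mapsto\mathbf 1\Big\{\Big|\Big\langle x,B^{-1}\Big(\sqrt\lambda\zeta_0+\sum\nolimits_i\zeta_iz_i\Big)\Big\rangle\Big|>u/4\Big\}.$$
If its empirical mean is $\hat p$, a flipped bit equals 1 with probability $1/4+\hat p/2$. Changing one seed moves this probability by at most $1/(2M)$, so the bit is $(2/M,0)$-differentially private.

There are at most $KT\ell^2$ bits. Everything else in the interaction, including the rows and the queries, depends on the seeds only through earlier bits. By Lemma A.1, the whole interaction is $(3/\sqrt\ell+8/\ell^2,\,e^{-\ell})$-differentially private, and the first parameter is at most $1/100$. Apply Lemma A.2 to each predicate in the order of use. Each empirical mean is within $0.1$ of its population mean, except with probability $100e^{-\ell}$.

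For an independent seed, the inner product in the predicate is $\mathcal N(0,\sigma^2)$, where $\sigma=\|x\|_{B^{-1}}\le\lambda^{-1/2}$. The population mean is thus at least $0.8$ if $u<\sigma$, and at most $0.2$ if $u\ge6\sigma$. The flipped bits then have mean at least $0.6$ or at most $0.4$, respectively.

By Hoeffding's inequality, the level is rejected in the first case and retained in the second, except with probability $e^{-\ell/50}$. A union bound over all queries and levels gives $\sigma\le w(x)\le\max\{12\sigma,2T^{-1/2}\}$. ∎

### B.2 Proof of Lemma 4.2

The variables $X_t=\ell\chi_t/(T\pi_t)$ lie in $[0,1]$ and have conditional mean $\ell/T$. Hence $\mathbb E\exp(\sum_tX_t)\le e^{(e-1)\ell}$, and $\sum_t\chi_t/\pi_t\le3T$ except with probability $e^{-\ell}$. On this event, the final matrix satisfies
$$\log\det(B/\lambda)\le\gamma(\lambda/3)\le3\gamma(\lambda)\le3D .$$

An insertion with $w_t\le12\|x_t\|_{B^{-1}}$ increases $\log\det B$ by at least $\log(1+1/(144\ell))$. There are therefore $O(\ell D)$ such insertions. Any other insertion has $1/\pi_t\ge T/(4\ell)$, so there are at most $12\ell$ of those. Thus $N=O(\ell D)$.

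Next, $\mathbb E\exp(\sum_t((1-1/e)\pi_t-\chi_t))\le1$. So $\sum_t\pi_t\le2(N+\ell)$ except with probability $e^{-\ell}$, which gives $\sum_tw_t^2=O(D)$. The bound in expectation follows because $\sum_tw_t^2\le T$ always. The number of nonempty batches is at most
$$N+\ell\eta\sum\nolimits_tw_t^2+T/n+1=O(\ell\eta D).$$

By the Sherman–Morrison formula, $B^{-1}$ is $\lambda^{-1}I$ minus a list of $N$ rank-one terms, and each $B_k^{-1}$ corresponds to a prefix of the list. Applying $B_k^{-1}$ or extending the list costs $O(N+1)$ passes. When row $z_i$ is inserted, we compute $B^{-1}z_i$ once for the new $B$ and update every model by
$$\varphi_j\leftarrow\varphi_j+(\zeta_{j,i}-\langle z_i,\varphi_j\rangle)B^{-1}z_i .$$
Including the width queries, the total is $O(N^2+M(N+1)+KT\ell^2)=\tilde O(KT+D^2)$ passes. ∎

### B.3 Proof of Lemma 4.3

By (2), $\eta H_k\preceq B_k$. Expanding the square gives, for every $u$,
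$$\|(I-\eta B_k^{-1}H_k)u\|_{B_k}^2\le\|u\|_{B_k}^2-\eta\|u\|_{H_k}^2.\tag{8}$$

*(a)* Under both rules,
$$\sum_{t\in\mathcal T_k}\max_a\kappa_{t,a}^2\langle u,x_{t,a}\rangle^2\le\|u\|_{H_k}^2+\mu_k\|u\|_{B_k}^2.\tag{9}$$
For Rule 1 this is immediate. For Rule 2, each of the at most $n$ terms is at most $\|u\|_{C_t}^2/n$, and $C_t\preceq H_k+\mu_kB_k$.

Set $u_j=u$ and $u_{k-1}=(I-\eta B_k^{-1}H_k)u_k$ for $k\le j$. Transposing (3) gives $\langle u,v^I_{t,a}\rangle=\langle u_k,x_{t,a}\rangle$ for $t\in\mathcal T_k$. Since $B_{k-1}\preceq B_k$, inequality (8) telescopes to
$$\eta\sum_{k\le j}\|u_k\|_{H_k}^2\le\|u\|_{B_j}^2,\qquad\|u_k\|_{B_k}\le\|u\|_{B_j}.$$
Apply (9) to each $u_k$, and use $\eta\sum_{k\le2^J}\mu_k\le1$.

*(b)* Fix $t$, $a$ and the height of the ancestor $I$ of round $t$. Applying (8) in batch $j$ to $B_j^{-1}v_{j-1}$ gives
$$\sum_{s\in\mathcal T_j}\omega_s^2\le\eta\big(\|v_{j-1}\|^2_{B_j^{-1}}-\|v_j\|^2_{B_j^{-1}}\big).$$
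The matrices $B_j^{-1}$ decrease, so $\sum_s\omega_s^2\le\eta w_{t,a}^2$ surely.

Before clipping, $y^I_{t,a}-\langle\theta^*,c^I_{t,a}\rangle=\sum_{s\in I_1}\omega_s\xi_s$. Both $\omega_s$ and the event $\{s\in I_1\}$ are determined before $r_s$ is revealed. Conditionally on the history through round $t$, the sub-Gaussian martingale inequality bounds the absolute value of this sum by $\tau_{t,a}$, except with probability $2e^{-\ell}$. A union bound over the $KTJ$ choices finishes the proof. ∎

### B.4 Proof of Lemma 4.4

The quadratic $Q_I$ has Hessian $2P^{\rm out}$ and minimizer $\theta^{\rm out}$. Hence $Q_I(\theta^*)=\Gamma_I+\Phi^{\rm out}_I$, that is,
$$\Phi_I^{\rm out}-\Phi_I^{\rm in}=(1-\alpha)\big(\|\theta''-\theta^*\|_{P'}^2-\Phi^{\rm in}_I\big)-\Gamma_I.\tag{10}$$

*Leaves.* At leaf $k$, let $e=\theta^{\rm in}-\theta^*$, $\ \Xi_k=\sum_{t\in\mathcal T_k}\xi_tx_t$ and $G=\Xi_k-H_ke$. Then
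$$\|\theta''-\theta^*\|^2_{P'}-\Phi_I^{\rm in}=\langle e,z^{(k)}\rangle^2+2\langle e,G\rangle+\|G\|^2_{P'^{-1}} .$$
By (4) and (2), $\|G\|^2_{P'^{-1}}\le4\|\Xi_k\|^2_{B_k^{-1}}+\|e\|^2_{H_k}$. The right side is therefore at most
$$\delta_k:=\sum_{t\in\mathcal T_k}\Big(\frac{\chi_t}{\pi_t}-1\Big)\langle e,x_t\rangle^2+2\langle e,\Xi_k\rangle+4\|\Xi_k\|_{B_k^{-1}}^2 .$$

The first two terms are sums of martingale differences, and so are the cross terms in $\|\Xi_k\|^2_{B_k^{-1}}$. They are integrable, since each iterate has norm at most a deterministic multiple of $1+\sum_t|\xi_t|$. By Lemma 4.2,
$$\mathbb E\sum\nolimits_k\delta_k\le4\,\mathbb E\sum\nolimits_tw_t^2=O(D).$$

*Internal nodes.* Let $g=g_I(\theta')$. Each label is within $\tau_{t,a}$ of $\langle\theta^*,c^I_{t,a}\rangle$. So $\sigma_t\langle\theta'-\theta^*,c^I_{t,a(t)}\rangle\ge o_{t,a(t)}$ whenever the right side is positive, and thus
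$$\langle g,\theta'-\theta^*\rangle\ge\Delta_I^2 .$$
Since $c^I=v^{I_0}-v^I$, Cauchy–Schwarz, Lemma 4.3(a) and (4) give, for every $u$,
$$|\langle g,u\rangle|\le\Delta_I[\![\langle u,c^I\rangle]\!]_{I_0}\le4\Delta_I\|u\|_{P'} .$$
Hence $\|g\|_{P'^{-1}}\le4\Delta_I$, and
$$\|\theta''-\theta'\|_{P'}\le\Delta_I/4,\qquad\|\theta''-\theta^*\|_{P'}^2\le\Phi^{\rm out}_{I_1}-\Delta_I^2/16.\tag{11}$$

Finally, $\Phi^{\rm in}_{I_0}=\Phi_I^{\rm in}$ and $\Phi^{\rm in}_{I_1}=\Phi^{\rm out}_{I_0}$. We may therefore unroll (10) over the tree. All leaves have depth $J$ and $(1-\alpha)^{J+1}\ge1/2$, so
$$\Phi_{\rm root}^{\rm out}+\frac12\sum_I\Big(\Gamma_I+\frac{\Delta_I^2}{16}\Big)\le\Phi^{\rm in}_{\rm root}+(1-\alpha)^{J+1}\sum_k\delta_k .$$
Take expectations and use $\Phi^{\rm in}_{\rm root}\le\lambda=\ell D$. ∎

### B.5 Proof of Lemma 4.5

For $t\in I$, let $\rho^I_{t,a}=\langle\theta_I^{\rm out}-\theta^*,v^I_{t,a}\rangle$. We follow the prediction error from the leaf of round $t$ up to the root. By the definition of $\Gamma_I$ and by (11),
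$$\|\theta_I^{\rm in}-\theta_I^{\rm out}\|_{P_I^{\rm in}}\le\sqrt{\ell\Gamma_I},\qquad\|\theta'_I-\theta_I^{\rm out}\|_{P'_I}\le\Delta_I/4+\sqrt{2\Gamma_I},\tag{12}$$
where the second bound concerns internal nodes. The seminorm bounds below follow from (12), Lemma 4.3(a) and (4).

At a leaf $I$ we have $v^I_{t,a}=x_{t,a}$, and so
$$\langle\theta_t-\theta^*,x_{t,a}\rangle-\rho^I_{t,a}=\langle\theta_I^{\rm in}-\theta_I^{\rm out},v^I_{t,a}\rangle .$$
This array has seminorm at most $2\sqrt{\ell\Gamma_I}$.

At an internal node we have $\theta'_I=\theta^{\rm out}_{I_1}$ and $\theta^{\rm out}_{I_0}=\theta^{\rm in}_{I_1}$. Therefore
$$\begin{aligned}
\rho^{I_1}-\rho^I&=\langle\theta_I'-\theta_I^{\rm out},v^I\rangle&&\text{on }I_1,\\
\rho^{I_0}-\rho^I&=\langle\theta_I'-\theta_I^{\rm out},v^I\rangle+\langle\theta^{\rm in}_{I_1}-\theta^{\rm out}_{I_1},v^{I_0}\rangle+\langle\theta_I'-\theta^*,c^I\rangle&&\text{on }I_0 .
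\end{aligned}$$
The first term has seminorm at most $\Delta_I/2+2\sqrt{2\Gamma_I}$ on $I$. The second has seminorm at most $2\sqrt{\ell\Gamma_{I_1}}$ on $I_0$. The third is entrywise at most $2\tau_{t,a}+o_{t,a}$ in absolute value, and $[\![o]\!]_{I_0}=\Delta_I$. At the root, $[\![\rho^{\rm root}]\!]_{\rm root}\le2\sqrt{\Phi^{\rm out}_{\rm root}}$.

Sum these identities along each path from a leaf to the root. The terms $2\tau_{t,a}$ add up to at most $2J\tau_{t,a}\le\ell\tau_{t,a}$. Thus $b$ is entrywise at most a sum of $J+2$ nonnegative arrays, one for each height and one for $\rho^{\rm root}$.

Nodes of equal height contain disjoint rounds, so their squared seminorms add. The squared seminorms of the $J+2$ arrays therefore total $O(\ell\Lambda)$. The triangle inequality and Cauchy–Schwarz give $[\![b]\!]^2_{\rm root}=O(\ell^2\Lambda)$, and Lemma 4.4 completes the proof. ∎

### B.6 Proof of Lemma 4.6

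Multiplying a vector by $H_k$ takes $O(|\mathcal T_k|)$ passes. We compute $g_I(\theta')$ in two sweeps.

*Backward sweep.* Start with $u=0$. For the batches $j$ of $I_1$, in reverse order, update
$$u\leftarrow u+\eta B_j^{-1}\sum_{s\in\mathcal T_j}(\langle\theta'-u,x_s\rangle-r_s)x_s .$$
In other words, $\theta'-u$ follows preconditioned gradient descent on the reversed data. By (3) and backward induction, the final $u$ satisfies, for all $t\in I_0$ and all $a$,
$$\langle u,v^{I_0}_{t,a}\rangle=\sum_{s\in I_1}\omega_s(\langle\theta',x_s\rangle-r_s)=\langle\theta',c^I_{t,a}\rangle-y^I_{t,a}.$$
Continue through the batches $k$ of $I_0$ in reverse order. At batch $k$, read off these residuals as $\langle u,x_{t,a}\rangle$ for $t\in\mathcal T_k$, and then set $u\leftarrow(I-\eta B_k^{-1}H_k)u$. This determines the arms $a(t)$ and the coefficients $m_t$ in $g_I(\theta')=\sum_tm_tc^I_{t,a(t)}$.

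*Forward sweep.* Start with $v=0$. For the batches $k$ of $I_0$, in order, update
$$v\leftarrow(I-\eta H_kB_k^{-1})v+\sum_{t\in\mathcal T_k}m_tx_{t,a(t)} .$$
Save $v$, and continue through $I_1$ without the last sum. The saved vector minus the final vector is $g_I(\theta')$.

The sweeps cost $O(K)$ passes per round and $\tilde O(D)$ passes per batch. Each round and each batch lies in $J+1$ nodes, so the total is $\tilde O(KT+\eta D^2)$.

The matrix $P$ undergoes at most $(J+2)N$ rank-one changes. Storing its inverse as a list of rank-one terms costs $\tilde O(D^2)$ passes in total. Products with $P'^{-1}$, $(P^{\rm out})^{-1}$ and $P^{\rm in}$ then take $\tilde O(D)$ passes. Each of the $\tilde O(\eta D)$ nodes completed by round $T$ needs $O(1)$ such products, because
$$\theta^{\rm out}=\theta''+\alpha(P^{\rm out})^{-1}P^{\rm in}(\theta^{\rm in}-\theta'').$$

In case C we also maintain Cholesky factors of $B$ and $C_t$, using rank-one updates and rescaling. These updates and the draws $\psi_{t,i}$ take $O(\ell d^2)$ operations per round. Together with computing all $q_{t,a}$, this is $\tilde O(K)$ passes per round, since $d\le K$. ∎

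### B.7 Proof of Lemma 4.8

During batch $k$ of the layer, write its bias as $\bar e_k$ and its noise as $\tilde e_k=\sum_s\xi_su_{k,s}$, where the vectors $u_{k,s}$ come from unrolling (5). Put
$$V_k=\bar e_k\bar e_k^\top/\lambda+\sum\nolimits_su_{k,s}u_{k,s}^\top,\qquad Y_k=B_k^{1/2}V_kB_k^{1/2}.$$
Then $Y_1=\theta^*\theta^{*\top}$, and
$$V_{k+1}=(I-B_k^{-1}H_k)V_k(I-H_kB_k^{-1})+B_k^{-1}H_kB_k^{-1}.$$
We first show that $Y_k\preceq30I$ for all $k$ with high probability.

*One batch.* Fix $k$, and let
$$A=B_k^{-1/2}H_kB_k^{-1/2},\qquad Z=B_k^{-1/2}z^{(k)}z^{(k)\top}B_k^{-1/2}.$$
By (2), both have norm at most $\varrho=2/\ell$. The matrix $Y_{k+1}$ has the same eigenvalues as $W\operatorname{diag}(Y_k,10I)W^\top$, where
$$W=(I+Z)^{1/2}\big[\,I-A,\ \ (A/10)^{1/2}\,\big].$$
Let $q$ be an integer with $1\le q\le\ell/180$. The upper left block of $(W^\top W)^q=W^\top(WW^\top)^{q-1}W$ is
$$F_q=(I-A)(I+Z)\big[(I-1.9A+A^2)(I+Z)\big]^{q-1}(I-A).$$
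Since $WW^\top\preceq(1+\varrho)I$, the lower right block has trace at most $(1+\varrho)^q\operatorname{tr}A/10\le\operatorname{tr}A$. Lemma A.4 gives
$$\operatorname{tr}Y_{k+1}^q\le\operatorname{tr}(Y_k^qF_q)+10^q\operatorname{tr}A.\tag{13}$$

Expand $F_q$ into words in $A$ and $Z$. Its linear part is at most $qZ-1.9qA$. The absolute coefficients of the words of length $i$ sum to at most $\binom{3q}i$. A word $X_1\cdots X_i$ with $i\ge2$ satisfies
$$|u^\top X_1\cdots X_iu|\le\varrho^{i-1}\|X_1^{1/2}u\|\,\|X_i^{1/2}u\|\le\varrho^{i-1}u^\top(A+Z)u .$$
Also $\sum_{i\ge2}\binom{3q}i\varrho^{i-1}\le9q^2\varrho\le q/10$. Therefore
$$F_q\preceq I+1.1q(Z-A)-0.7qA.\tag{14}$$

*Summing over batches.* We have
$$Z-A=\sum_{t\in\mathcal T_k}\Big(\frac{\chi_t}{\pi_t}-1\Big)B_k^{-1/2}x_tx_t^\top B_k^{-1/2}.$$
So its trace against any bounded matrix determined before the batch has mean zero. By (13) and (14), $\mathbb E\operatorname{tr}Y_k^q\le1+10^qT$ for every $k$. Taking $q=\lfloor\ell/180\rfloor$, Markov's inequality and a union bound show that, except with probability $2T^23^{-q}$,
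$$V_k\preceq30B_k^{-1}\qquad\text{for all }k\le T.\tag{15}$$
This gives the pointwise bound on the bias.

For $q=1$, inequality (14) says that
$$\|\bar e_{k+1}\|^2_{B_{k+1}}\le\|\bar e_k\|^2_{B_k}+1.1\sum_{t\in\mathcal T_k}\Big(\frac{\chi_t}{\pi_t}-1\Big)\langle\bar e_k,x_t\rangle^2-0.7\|\bar e_k\|^2_{H_k}.$$
Summing and taking expectations gives $\mathbb E\sum_t\langle\bar e,x_t\rangle^2\le\lambda/0.7\le2\lambda$.

*Noise.* Let the layer be $h$. Condition on all of the agent's random numbers and on the rewards given to layers below $h$. Those layers choose which entries of $(\xi_{t,a})$ to read using only their random numbers and the entries they have already read. The unread entries therefore keep their product distribution.

Steps 1 and 2 of Algorithm 2 do not use $\theta^h$. Hence the conditioning determines the rounds, arms, batches and sketch of layer $h$, and with them all the vectors $u_{k,s}$. Conditionally, $\langle\tilde e_k,x_{t,a}\rangle$ is sub-Gaussian with variance proxy $x_{t,a}^\top V_kx_{t,a}$. On the event (15), its absolute value is at most $\sqrt{60\ell}\,\|x_{t,a}\|_{B_k^{-1}}$, except with probability $2e^{-\ell}$. A union bound over $t$ and $a$ completes the proof. ∎
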